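# Cutting Traces Can Be Exponentially Worse than Peng's Q(λ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retrace, Tree-backup and Watkins' Q(λ) cut their traces in order to be safe, yet they often lose to Peng's Q(λ), which cuts none. Kozuno et al. (2021) showed that Peng's Q(λ) tolerates update errors when the behavior policy tracks the greedy policy. We prove that *in the same setting the three trace-cutting algorithms do not*. In tabular MDPs, and from every initialization, errors that are exponentially small in the number of states can make their policies permanently suboptimal by a constant. Ordinary sampling noise is amplified too: the three algorithms need a batch size exponential in the horizon, whereas a polynomial one suffices for Peng's Q(λ). The cause is an increase of the expected trace from one iteration to the next. We find the sharp threshold for this increase and use it to repair Retrace.

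## 1. Introduction

Multi-step reinforcement learning (RL) algorithms learn from trajectories that an older or more exploratory policy has generated. *Conservative* algorithms, such as Watkins' Q(λ) (Watkins, 1989), Tree-backup (Precup et al., 2000) and Retrace (Munos et al., 2016), stop following a trajectory when it leaves the target policy. *Non-conservative* algorithms, such as Peng's Q(λ) (PQL; Peng & Williams, 1996), keep following it. The second group often performs better (Daley & Amato, 2019).

Kozuno et al. (2021) asked why. They proved that when the behavior policy tracks the greedy policy, PQL converges to an optimal policy, and its loss is linear in the update errors. This shows that PQL is sound. It does not separate PQL from conservative algorithms, which are usually regarded as slower but at least as reliable.

We prove a separation, and it is exponential (Table 1). Our contributions are as follows:

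- A proof that Retrace, Tree-backup and Watkins' Q(λ) can amplify errors exponentially in the number of states, with a matching upper bound.
- A lower bound on their batch size that is exponential in the horizon. It holds under pessimistic initialization and for every number of iterations.
- A sharp threshold for error tolerance among conservative algorithms, and a variant of Retrace that stays below it.

**Table 1.** Worst-case behavior under a tracking behavior policy. Here $H=1/(1-\gamma)$, $\mathbf X$ is the state space, there are two actions, and algorithm parameters are fixed. The entry $e^{\Theta(|\mathbf X|)}$ is for a fixed discount close to one and a start at $Q^*$. The last two rows are new.

| Algorithm | Conservative | Error amplification | Batch size |
|---|---|---|---|
| Value iteration | Yes | $O(H^2)$ | polynomial in $H$ |
| PQL | No | $O(H^2)$ | polynomial in $H$ |
| Retrace, Tree-backup, Watkins' Q(λ) | Yes | $e^{\Theta(\lvert\mathbf X\rvert)}$ | $e^{\Omega(H)}$ |
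| Rate-limited Retrace | Yes | $O(H^2)$ | polynomial in $H$ |

## 2. Notation and Definitions

**Markov Decision Processes.** An MDP has finite state and action spaces $\mathbf X$ and $\mathbf A$, a kernel $\mathcal P$, mean rewards $r(x,a)\in[-1,1]$, and a discount $\gamma\in(0,1)$. We write $H:=1/(1-\gamma)$. Rows of $\mathcal P$ may sum to less than one. The missing mass leads to a terminal state, whose value is held at zero. The norm $\|\cdot\|$ is the maximum norm.

**Policies and Value Functions.** Let $(\pi Q)(x):=\sum_a\pi(a|x)Q(x,a)$ and $(\mathcal PV)(x,a):=\sum_y\mathcal P(y|x,a)V(y)$. The value functions $Q^\pi,V^\pi,Q^*,V^*$ and the Bellman operators $\mathcal T^\pi,\mathcal T$ are defined as usual. The loss of a policy is $\mathrm{Loss}(\pi):=\|V^*-V^\pi\|$.

Given an iterate $Q_k$, let $g_k(x)$ be its greedy action at $x$, with ties broken toward the lowest index. Let $\pi_k$ be the resulting deterministic policy, and $V_k:=\pi_kQ_k$.

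## 3. Multi-step Algorithms and Their Operators

Every algorithm below computes a target $F_k$ from $Q_k$ and a behavior policy $\mu_k$, and sets
$$Q_{k+1}:=(1-\eta)Q_k+\eta\,(F_k+\varepsilon_k).\tag{1}$$
Here $\varepsilon_k$ is the update error and $\eta\in(0,1]$ is a step size. Kozuno et al. (2021) study $\eta=1$. We allow smaller values to show that damping does not remove the problem.

**Conservative Algorithms.** We absorb λ into the traces $c_k(x,a)\geq0$. An algorithm is conservative if $c_k\mu_k\le\pi_k$. Because $\pi_k$ is deterministic, this means $c_k\mu_k=s_k\pi_k$, where
$$s_k(x):=\textstyle\sum_a\mu_k(a|x)c_k(x,a)\in[0,1]$$
is the *expected trace*. The target is
$$F_k:=Q_k+(\mathcal I-\gamma\mathcal Ps_k\pi_k)^{-1}(\mathcal TQ_k-Q_k).\tag{2}$$
With greedy targets, Retrace, Tree-backup and Watkins' Q(λ) coincide (see, e.g., Daley, 2026). They all use
$$c_k(x,a)=\lambda\,\mathbb 1[a=g_k(x)],\qquad s_k(x)=\lambda\,\mu_k(g_k(x)|x).$$
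From now on, "Retrace" refers to all three.

**Sampled Targets and PQL.** For a trajectory that starts at $(x,a)$ and then follows $\mu_k$, consider
$$\sum_{t\ge0}\gamma^t\Big(\prod_{i=1}^tc_k(X_i,A_i)\Big)\Big[R_t+\gamma\big(1-c_k(X_{t+1},A_{t+1})\big)V_k(X_{t+1})\Big].\tag{3}$$
For conservative traces $c_k\le1$, this is the usual weighted sum of TD errors added to $Q_k(x,a)$, and its mean is (2). For $c_k\equiv\lambda$ it is Peng's return, whose mean is the PQL target. In the *sampled version with batch size $m$*, each entry of $F_k+\varepsilon_k$ is the average of (3) over $m$ fresh independent trajectories.

**Behavior Policies.** Our lower bounds use two actions and hold under either of the following rules.

- *Tracking:* $\mu_k=\alpha\pi_k+(1-\alpha)\mu_{k-1}$ with $\alpha\in(0,1)$ and arbitrary $\mu_{-1}$.
- *Fixed:* $\mu_k(\cdot|x)=(1-p,p)$ with $p\in(0,1)\setminus\{1/2\}$.

In the excluded cases $\alpha=1$ and $p=1/2$, the expected trace is constant and the target is that of λ-policy iteration.

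## 4. Known Guarantees for Conservative and Non-conservative Algorithms

**PQL.** Let $\eta=1$ and let the behavior policy track with $\alpha\ge1-\lambda$. Theorem 4 and Appendix H of Kozuno et al. (2021) show that if $\|\varepsilon_k\|\le\epsilon$ for all $k<K$, then
$$\mathrm{Loss}(\pi_K)\le\Big(1-\frac{\alpha}{H}\Big)^K\big(\|Q^*-Q_0\|+H\|Q_0-\mathcal T^{\lambda\mu_0+(1-\lambda)\pi_0}Q_0\|\big)+\frac{2H^2\epsilon}{\alpha}.\tag{4}$$
Scherrer (2013) proved a bound of the same order for λ-policy iteration.

**Conservative Algorithms.** Theorem 2 of Munos et al. (2016) gives $\|Q_{k+1}-Q^*\|\le\gamma\|Q_k-Q^*\|$ for arbitrary behavior policies. It assumes $\eta=1$, no errors, and $\mathcal TQ_0\ge Q_0$. The last condition holds for the pessimistic initialization $Q_0\equiv-H$. We will see that this guarantee does not survive small errors.

*Remark 1.* Theorem 5.3 of Daley et al. (2023) states that the condition on $Q_0$ can be dropped. The following example shows that it cannot. Take two states $x,y$ and $\gamma=0.8$. Action 1 changes state with reward $0.4$, and action 2 stays with reward $-0.35$. Let $\lambda=1$, $p=3/4$, $Q_0(x,\cdot)=(1,-0.75)$ and $Q_0(y,\cdot)=(0,0.25)$. One application of (2) exchanges the two rows, so Retrace cycles.

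**Other Negative Results.** Cycles of this kind go back to the examples of Williams & Baird (1993) for asynchronous policy iteration. Cycles were recently found for Monte Carlo control as well (Oliviers & Vinnicombe, 2026; Chen, 2026). A cycle alone does not contradict stability near $Q^*$ or from a pessimistic start, which is our subject. With linear function approximation, Retrace can diverge (Touati et al., 2018), and errors in offline evaluation can grow geometrically across layers (Wang et al., 2021). Our construction is also layered, but it is tabular and every state-action pair is sampled directly.

## 5. Theoretical Analysis of Conservative Algorithms

All our proofs start from a local form of the target.

**Lemma 1.** *The target (2) is the unique solution of*
$$F_k=r+\gamma\mathcal PG_k,\qquad G_k=(1-s_k)\,\pi_kQ_k+s_k\,\pi_kF_k .$$

*Proof.* Both (2) and this system are equivalent to $(\mathcal I-\gamma\mathcal Ps_k\pi_k)(F_k-Q_k)=\mathcal TQ_k-Q_k$. ∎

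### 5.1 Approximate Case with Worst-case Errors

**Theorem 2.** *Fix any $\lambda,\eta\in(0,1]$ and either behavior rule of Section 3. There are constants $\gamma_0<1$, $\Lambda>1$ and $c_0,C>0$ with the following property. For every $\gamma\in[\gamma_0,1)$ and integer $L\ge1$, there is an MDP with at most $CL$ states such that, for every initialization, some error sequence satisfies:*

1. *$\|\varepsilon_k\|\le C\Lambda^{-L}$ for all $k$, and $\varepsilon_k\neq0$ in at most $C$ iterations;*
2. *Retrace has $\mathrm{Loss}(\pi_k)\ge c_0$ for all sufficiently large $k$.*

*Proof.* See Appendices B and C. ∎

Hence no analogue of (4) exists for Retrace, whatever dependence on $H$ one allows. The theorem covers $Q_0\equiv-H$ and even $Q_0=Q^*$. The damage also outlasts the errors. Under the conditions of (4), PQL has vanishing loss on the same MDP with the same errors.

The exponential order is tight.

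**Proposition 3.** *For any conservative algorithm, if $\|Q_0-Q^*\|\le\epsilon$ and $\|\varepsilon_k\|\le\epsilon$ for all $k$, then $\mathrm{Loss}(\pi_k)\le H(4H^2)^{|\mathbf X|(|\mathbf A|-1)}\epsilon$ for all $k$.*

*Proof.* See Appendix D. ∎

### 5.2 Approximate Case with Sampling Errors

The errors in Theorem 2 are chosen adversarially, and one might hope to stop before they take effect. The next theorem addresses both points.

**Theorem 4.** *Fix any $\lambda,\eta\in(0,1]$ and either behavior rule. There are $c_0,C>0$ such that, for every $H\ge C$ and every batch size $1\le m\le e^{c_0H}$, there is an MDP with at most $H^C$ states and Gaussian reward noise of variance at most one on which sampled Retrace satisfies*
$$\Pr\big[\mathrm{Loss}(\pi_k)\ge c_0\big]\ge\tfrac12\qquad\text{for every }k\ge0 .$$
*This holds for every constant initialization $Q_0\in[-H,0]$ and every $\mu_{-1}$.*

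*Proof.* See Appendix E. ∎

Retrace truncates importance ratios to avoid exponential variance, and its targets do have small variance. The exponential cost arises from iterating these targets under a changing greedy policy.

### 5.3 A Sharp Threshold and a Repair

Let $\eta=1$ and $D_k:=F_k-Q_k$. Without errors, Lemma 1 gives
$$G_{k+1}-G_k\ \ge\ (1-s_k)\,\pi_kD_k+s_{k+1}\,\pi_{k+1}D_{k+1}.$$
The two weights add up to $1+s_{k+1}-s_k$. When the expected trace rises, a fall in value can therefore be passed on with weight greater than one. Under tracking, the expected trace of Retrace drops when an established greedy action is replaced, and then rises again. The expected trace of PQL always equals λ.

**Theorem 5.** *Let $\eta=1$.*

*(i) Suppose a conservative algorithm satisfies $s_{k+1}\le s_k+\delta$ for all $k$, where $\delta\geq0$ and $\zeta:=\gamma(1+\delta)<1$. If $\|\varepsilon_k\|\le\epsilon$ for $k<K$, then for any $Q_0$ and any behavior policies,*
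$$\mathrm{Loss}(\pi_K)\le\gamma^K\|Q^*-Q_0\|+(K+H)\zeta^{K-1}\|D_0\|+\frac{5H\epsilon}{1-\zeta}.$$

*(ii) If $\delta\le1$ and $\gamma(1+\delta)>1$, then Retrace with $\lambda=\delta$ satisfies $s_{k+1}\le s_k+\delta$, and for some fixed behavior policy Theorem 2 holds with $\gamma_0=\gamma$.*

*Proof.* See Appendix F. ∎

This suggests *rate-limited Retrace*, which stores one extra number per state. With $s_{-1}:=1$ and $0/0:=0$, it uses
$$s_k(x):=\min\Big\{\lambda\mu_k(g_k(x)|x),\ s_{k-1}(x)+\frac{1-\gamma}2\Big\},\qquad c_k:=\frac{s_k\pi_k}{\mu_k}.$$
Its traces are at most λ. It agrees with Retrace at $x$ once $\mu_k(g_k(x)|x)$ has been constant for $\lceil 2H\rceil$ iterations. By Theorem 5, its asymptotic loss is at most $10H^2\epsilon$, from any initialization and under any behavior policies.

The last result completes the separation.

**Proposition 6.** *Let $\eta=1$, $\|Q_0\|\le H$ and $\iota,\beta\in(0,1/2]$, and let the reward noise be Gaussian with variance at most one. Sampled PQL with tracking rate $\alpha\ge1-\lambda$, and sampled rate-limited Retrace, both achieve $\mathrm{Loss}(\pi_K)\le\iota$ with probability at least $1-\beta$ for some*
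$$K=O\big(H\log(H/\iota)\big),\qquad m=O\big(H^6\iota^{-2}\log(|\mathbf X||\mathbf A|K/\beta)\big).$$
*For PQL the constants depend on α.*

*Proof.* See Appendix G. ∎

## 6. Conclusion

Under a tracking behavior policy, cutting every trace (value iteration) and cutting none (PQL) both tolerate errors. Cutting traces as Retrace does can be exponentially worse than either. The condition $c\le\pi/\mu$ secures the right fixed point, but it does not secure error tolerance. Limiting how fast the expected trace grows does.

These are worst-case results, and we have not tested how often the mechanism occurs in deep RL. They concern synchronous updates with constant step and batch sizes. We make no claim about fully incremental updates with vanishing step sizes. The constants in our tracking construction are not optimized, and the best $\gamma_0$ for a given α remains open, as does the critical case $\gamma(1+\delta)=1$.

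## Appendix A. Preliminaries

For nonnegative numbers and $\bar\gamma<1$, considering the two cases of the maximum shows that
$$X\le\bar\gamma\max\{E,X\}+B\quad\Longrightarrow\quad X\le\bar\gamma E+\frac B{1-\bar\gamma}.\tag{5}$$
Let $\Delta(\pi):=\|V^*-\pi Q^*\|$ be the largest action gap incurred by π. The identity $V^*-V^\pi=(\mathcal I-\gamma\pi\mathcal P)^{-1}(V^*-\pi Q^*)$ gives
$$\Delta(\pi)\le\mathrm{Loss}(\pi)\le H\Delta(\pi).\tag{6}$$
By Lemma 1,
$$F_k-Q^*=\gamma\mathcal P\big[(1-s_k)\pi_k(Q_k-Q^*)+s_k\pi_k(F_k-Q^*)-(V^*-\pi_kQ^*)\big].$$
If the rows of $\gamma\mathcal P$ sum to at most $\bar\gamma$, then (5) yields
$$\|F_k-Q^*\|\le\bar\gamma\|Q_k-Q^*\|+\frac{\Delta(\pi_k)}{1-\bar\gamma}.\tag{7}$$

## Appendix B. Existence of Amplifiers

We view a state as a device that turns periodic targets for its two actions into a periodic sequence $G_k$. We seek finitely many such devices whose outputs reproduce their own inputs with room to spare. The idea is analogous to the self-generating sets of Abreu et al. (1990).

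**Definition and Notation.** A *signal* is a vector indexed by $\mathbb Z_N$. Products of signals are entrywise, $\mathbf 1_j$ is the indicator of $j$, and $(\mathcal Sf)_k:=f_{k+1}$.

Let $\mathcal Lf$ be the unique signal $q$ with $q_{k+1}=(1-\eta)q_k+\eta f_k$. The map $\mathcal L$ is a linear bijection that commutes with $\mathcal S$ and fixes constants. Its inverse is $\mathcal L^{-1}q=q+(\mathcal Sq-q)/\eta$.

A *pattern* is a sequence $\sigma\in\{1,2\}^{\mathbb Z_N}$ of greedy actions. Its expected traces are
$$s^\sigma_k:=\lambda\mu(\sigma_k)\ \ \text{(fixed)},\qquad s^\sigma_k:=\lambda\sum_{j\ge0}\alpha(1-\alpha)^j\,\mathbb 1[\sigma_{k-j}=\sigma_k]\ \ \text{(tracking)}.$$

A *gate* is a pair of input signals $(f^1,f^2)$ such that $q^a:=\mathcal Lf^a$ satisfy $q^1_k\ne q^2_k$ for all $k$. Its pattern is $\sigma_k:=\arg\max_aq^a_k$, and its *output* is
$$G_k:=(1-s_k^\sigma)\,q_k^{\sigma_k}+s_k^\sigma f_k^{\sigma_k}.$$
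Shifting both inputs, or scaling them by a positive number, does the same to the output.

For a nonempty set $\mathbf E$ of signals, let $\langle\mathbf E\rangle$ be the convex hull of all their shifts, plus arbitrary constants. The sum of all shifts of a signal is constant. Hence, for $u,u'\in\langle\mathbf E\rangle$ and $t\in[0,1]$,
$$tu,\qquad-\frac{u'}{N-1},\qquad\frac{u-u'}N\qquad\text{all belong to }\langle\mathbf E\rangle.\tag{8}$$

An *amplifier with gain $\theta>1$* is a finite set of gates, with at least one nonconstant input, such that $\theta f\in\langle\text{outputs of the gates}\rangle$ for every input $f$ of every gate.

**Proposition 7.** *For all $\lambda,\eta\in(0,1]$ and either behavior rule, an amplifier exists for some $N$.*

**Proofs.** We first show that mixing patterns lets us choose the expected traces freely in a cube whose width does not depend on $N$.

**Lemma 8.** *There is $\omega>0$ such that, for every even $N\ge4$, all $s_k^\sigma\ge\omega$, and the convex hull of the signals $s^\sigma$ contains a cube $[\bar s-\omega,\bar s+\omega]^N$.*

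*Proof.* For the fixed rule, take $\bar s=\lambda/2$ and $\omega=\lambda\min\{|p-1/2|,p,1-p\}$.

For tracking, $s^\sigma_k\ge\lambda\alpha$, and
$$s_k^\sigma=\lambda\sum_{j=0}^{N-1}W_j\,\mathbb 1[\sigma_{k-j}=\sigma_k],\qquad W_j:=\frac{\alpha(1-\alpha)^j}{1-(1-\alpha)^N}.$$
Given a signal $t$ with $\|t\|\le1/4$, draw σ as follows. Choose one of the two perfect matchings of the cycle $\mathbb Z_N$ uniformly. Independently on each matched edge $\{k-1,k\}$, draw $\sigma_{k-1}$ uniformly, and let $\sigma_k$ agree with it with probability $1/2+2t_k$.

Overall, $\sigma_{k-1}$ and $\sigma_k$ agree with probability $1/2+t_k$, and distinct nonadjacent entries agree with probability $1/2$. Therefore
$$\mathbb E\,s^\sigma=\bar s+\lambda(W_1\mathcal I+W_{N-1}\mathcal S)\,t,\qquad\bar s:=\lambda(1+W_0)/2 .$$
The operator in parentheses has an inverse of norm at most $1/(W_1-W_{N-1})$, and $W_1-W_{N-1}\ge\alpha^2(1-\alpha)$. So $\omega=\lambda\alpha^2(1-\alpha)/4$ works. ∎

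The cube lies in $[0,1]^N$, so $\omega\le\bar s\le1-\omega$. Put $\xi_0:=\eta\omega/2$. Next we construct the increments of a wave that is very steep in the middle and comparatively flat at its top and bottom.

**Lemma 9.** *There is $A>0$ such that, for every $R>0$, there are an even $N\ge4$, a zero-sum signal $d$ and an index $j$ with the following properties:*

- *(a) $|d_{k+1}-d_k+1|<\xi_0|d_k|$ for all $k\ne j$.*
- *(b) The entries $d_{j+1},\dots,d_{j+N/2}$ are positive, the others are negative, and $|d_j|,|d_{j+1}|<A$.*
- *(c) $\|d\|>RN$.*
- *(d) The shifts of $d$ span the zero-sum signals.*

*Proof.* Fix an integer $M>2/\xi_0$ and let $A:=M+1$. For an integer $J\ge1$, let $n:=M+2J+1$ and
$$a_k:=k+\tfrac12\quad(0\le k\le M),\qquad a_{M+i}:=a_M(1+\xi_0/2)^{\min\{i,\,2J-i\}}\quad(0\le i\le2J).$$
Set $N:=2n$ and $j:=n-1$. For $0\le k<n$, set $d_k:=-a_k$ and $d_{-1-k}:=a_k$. Then (b) holds, and (c) holds for large $J$.

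At index $-1$, the left side of (a) is zero. For $0\le k\le n-2$, property (a) at the indices $k$ and $-2-k$ follows from
$$|a_k-a_{k+1}+1|<\xi_0\min\{a_k,a_{k+1}\}.$$
For $k<M$ the left side is zero. For $k\ge M$ it is at most $1+(\xi_0/2)\min\{a_k,a_{k+1}\}$, and the minimum exceeds $2/\xi_0$.

Property (d) says that all nonconstant Fourier coefficients of $d$ are nonzero. An arbitrarily small zero-sum perturbation achieves this and preserves the strict inequalities (a)–(c). ∎

*Proof of Proposition 7.* Let $w:=\omega/4$ and $h_0:=(2A+1)/(\eta w)$. Apply Lemma 9 with $R:=2(A+h_0/\omega)/\omega$. Choose $q$ with $\mathcal Sq-q=\eta d$, and let $f:=q+d$, so that $q=\mathcal Lf$. By (b), $q$ attains its minimum at $j+1$.

Call a finite list of gates *built from $f$* if the inputs of each gate lie in $\langle f,\text{earlier outputs}\rangle$. Taking unions over such lists, define
$$\mathbf R(f):=\bigcup\langle f,\text{outputs}\rangle,\qquad\mathbf O(f):=\bigcup\langle\text{outputs}\rangle .$$
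Concatenating lists shows three things. Both sets are convex. A gate with inputs in $\mathbf R(f)$ has its output in $\mathbf O(f)$. If $u\in\mathbf R(f)$, then $\mathbf R(u)\subset\mathbf R(f)$ and $\mathbf O(u)\subset\mathbf O(f)$.

We write $\mathbf R,\mathbf O$ for $\mathbf R(f),\mathbf O(f)$. Recall that a convex set in finite dimension has the same interior as its closure.

**Step 1: Choosing the expected traces.** The signal $d=f-\mathcal Lf$ is a linear combination of shifts of $f$. By (d), the shifts of $f$ span all signals modulo constants. They also sum to a constant, so $\langle f\rangle$ is a neighborhood of $0$.

Every pattern σ is therefore the pattern of a gate $(v^1,v^2)$ with inputs in $\langle f\rangle$. The gate with inputs $(1-t)f+tv^a$ has the same pattern, and its output tends to $q+s^\sigma d$ as $t\downarrow0$. By Lemma 8,
$$q+sd\in\overline{\mathbf O}\qquad\text{whenever }\|s-\bar s\|\le\omega.\tag{9}$$
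Take two such $s$ that differ by ω in one entry. By (8), $\overline{\mathbf O}$ contains $\pm\omega d_k\mathbf 1_k/N$ for every $k$. Using shifts, convexity and (c), we obtain
$$\mathbf O\supset\{u:\|u\|_1\le\omega R\}.\tag{10}$$

**Step 2: Lowering the bottom of the wave.** Let τ be the pattern that uses action 2 only at $j$. We claim that
$$q+s^\tau d-h\mathbf 1_j\in\overline{\mathbf O}\qquad\text{for all }h\in(0,h_0].\tag{11}$$
Let $y:=\eta(|d_j|+h/s^\tau_j)$ and $v:=q_j+t-y+y\mathbf 1_j$, with $t>0$ small. Up to a constant, $\mathcal L^{-1}v$ has $\ell_1$-norm at most $2y/\eta\le\omega R$. So it lies in $\mathbf R$ by (10).

We have $v_j>q_j$. For $k\ne j$, we have $v_k=q_{j+1}+t-\eta h/s_j^\tau<q_k$. Hence $(f,\mathcal L^{-1}v)$ is a gate with pattern τ. Its output is $q_k+s_k^\tau d_k$ for $k\neq j$, and at $j$ it is
$$q_j+t-s_j^\tau y/\eta=q_j+s_j^\tau d_j-h+t.$$
Letting $t\downarrow0$ proves (11).

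**Step 3: A net gain.** Mix (9) and (11) with weights $1-w$ and $w$. Since $(\omega/2+w)/(1-w)\le\omega$, we obtain $q+sd-wh\mathbf 1_j\in\overline{\mathbf R}$ whenever $\|s-\bar s\|\le\omega/2$.

Let $\rho:=\eta/(1-\bar s)\geq\eta$. Using $\mathcal Sf=f+\eta d+\mathcal Sd-d$ and $q=f-d$,
$$\frac{\mathcal Sf+1+\rho\,(q+sd-wh\mathbf 1_j)}{1+\rho}=f+\frac{(\mathcal Sd-d+1-\rho wh\mathbf 1_j)+\rho(s-\bar s)d}{1+\rho}.$$
The left side lies in $\overline{\mathbf R}$. Choose $h:=(d_{j+1}-d_j+1)/(\rho w)\in(0,h_0]$. By (a), the $k$-th entry of the first parenthesis on the right is then smaller than $\xi_0|d_k|$ in absolute value, for every $k$.

The signal $\rho(s-\bar s)$ can be any signal of norm at most $\xi_0$. So the right side covers a neighborhood of $f$. Thus $f$ is interior to $\mathbf R$, and $tf\in\mathbf R$ for some $t>1$.

**Step 4: Closing the loop.** By homogeneity, $t^nf\in\mathbf R$ for all $n$. Hence $t^n\mathbf O=\mathbf O(t^nf)\subset\mathbf O$, and by (10) the set $\mathbf O$ contains every signal. In particular, some list built from $f$, with outputs $G^1,\dots,G^I$, satisfies $2f\in\langle G^1,\dots,G^I\rangle$.

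Let $\theta:=2^{1/I}$, scale gate $i$ by $\theta^{-i}$, and let $\mathbf C:=\langle\theta^{-1}G^1,\dots,\theta^{-I}G^I\rangle$. By (8), $\theta^{-l}G^i\in\mathbf C$ for $l\ge i$. Hence $f=\theta^{-I}\cdot2f\in\mathbf C$. If $u$ is an input of the scaled gate $i$, then
$$\theta u\in\theta^{-(i-1)}\langle f,G^1,\dots,G^{i-1}\rangle\subset\mathbf C .$$
Since $f$ is nonconstant, so is some output, and therefore some input. The scaled gates form an amplifier. ∎

## Appendix C. A Proof of Theorem 2 (Exponential Error Amplification)

**The MDP.** Take an amplifier with gain θ, and let $\kappa:=1/\theta$. Let $\mathbf Z$ be the set of pairs consisting of a gate and a shift in $\mathbb Z_N$. Write $f^{z,a}$, $q^{z,a}$ and $G^z$ for the signals of the shifted gate $z\in\mathbf Z$. By definition, there are constants $b(z,a)$ and a stochastic kernel $\mathsf P$ such that
$$f^{z,a}=b(z,a)+\kappa\sum_{z'}\mathsf P(z'|z,a)\,G^{z'}.\tag{12}$$
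Choose these for the unshifted gates and extend them by shifting, so that they are invariant under $\mathbb Z_N$. Rescale the amplifier so that $|b|\le1$.

Fix any $\gamma_0\in(\kappa,1)$. Let $\Lambda:=\gamma_0\theta>1$ and $u_\ell:=\Lambda^{\ell-L}$. The *tower* has states $(\ell,z)$ for $0\le\ell\le L$ and $z\in\mathbf Z$. Action $a$ has mean reward $u_\ell\, b(z,a)$ and draws $z'\sim\mathsf P(\cdot|z,a)$.

- From layer $\ell\ge1$, the next state is $(\ell-1,z')$ with probability $\gamma_0/\gamma$.
- From layer $0$, the next state is $(0,z')$ with probability $\kappa/\gamma$.

Otherwise the episode terminates.

We call a quantity *scaled* when it has been divided by $u_\ell$ on layer $\ell$, and write $\|\cdot\|_u$ for the scaled maximum norm. Scaling does not change greedy actions. In scaled units, Lemma 1 holds with rewards $b$ and discounted kernel $\kappa\mathsf P$, for every γ and $L$. By (5),
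$$\|F_k\|_u\le\kappa\|Q_k\|_u+1/(1-\kappa).\tag{13}$$

By (12), $\bar Q_k((\ell,z),a):=u_\ell\,q_k^{z,a}$ is an error-free periodic orbit of Retrace. Under tracking, it is accompanied by the periodic behavior policy. We mark all quantities on this orbit by bars.

**Lemma 10.** *There is $c_0>0$, independent of γ and $L$, such that $\mathrm{Loss}(\bar\pi_k)\ge c_0$ for all $k$.*

*Proof.* The shift is an automorphism of the tower that relates $\bar\pi_k$ to $\bar\pi_{k+1}$. So $\Delta(\bar\pi_k)=\Delta$ does not depend on $k$. Periodicity, (1) and (7) give $\max_k\|\bar Q_k-Q^*\|\le\Delta/(1-\gamma_0)^2$. Since $u_L=1$, the left side is at least half the range of a fixed nonconstant signal $q^{z,a}$. Now apply (6). ∎

Next we show that the whole tower falls onto this orbit once layer 0 does. Choose $\Gamma\in(0,1]$ with $2\Gamma<|q_k^{z,1}-q_k^{z,2}|$ for all $z,k$. Set
$$\nu:=\frac{(1-\kappa)\Gamma}3,\qquad B:=\max\Big\{\frac{10}{(1-\kappa)^2},\ \Gamma+\max_{z,a}\|q^{z,a}\|\Big\}.$$
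Choose an integer $T\ge1$ with $2B(1-\eta)^T\le\nu$. Under tracking, also require $(1-\alpha)^T\max_{z,a}\|f^{z,a}-q^{z,a}\|\le\nu$.

Given a time $k_0$, define the *steering error*
$$\varepsilon_k^\circ:=\big(\bar Q_{k+1}-(1-\eta)Q_k\big)/\eta-F_k$$
on layer 0 for $k_0\le k<k_0+T$. Set $\varepsilon_k^\circ:=0$ on all other layers and at all other times. Call iteration $k$ *good* if $\|\varepsilon_k-\varepsilon_k^\circ\|_u\le\nu$.

**Lemma 11.** *Suppose $\|Q_{k_0}\|_u\le B$ and iterations $k_0,\dots,K-1$ are good. Then $\|Q_k\|_u\le B$ and $\|\varepsilon_k^\circ\|_u\le3B/\eta$ for $k_0\le k\le K$. If $K\ge k_0+(2L+1)T$, then $\pi_K=\bar\pi_K$.*

*Proof.* We use scaled units, and all times are at most $K$.

Suppose $\|Q_k\|_u\le B$. By (13), $\|F_k\|_u\le B-\nu$, which gives the bound on $\varepsilon_k^\circ$. Unsteered entries of $Q_{k+1}$ are bounded by $B$ because of (1). Steered entries are within ν of $\bar Q_{k+1}$. The first claim follows by induction.

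Let $E_k^\ell$, $X_k^\ell$ and $Y_k^\ell$ be the largest deviations of $Q_k$, $F_k$ and $G_k$ from the orbit on layer $\ell$. Then $E_k^\ell\le2B$ and $X^\ell_k\le\kappa Y_k^{\max\{\ell-1,0\}}$. Where there is no steering,
$$E_{k+1}^\ell\le(1-\eta)E_k^\ell+\eta(X_k^\ell+\nu).\tag{14}$$
If $E_k^\ell\le\Gamma$, then $\pi_k=\bar\pi_k$ on layer $\ell$, and there
$$G_k-\bar G_k=(1-s_k)\pi_k(Q_k-\bar Q_k)+s_k\pi_k(F_k-\bar F_k)+(s_k-\bar s_k)\pi_k(\bar F_k-\bar Q_k).$$
Suppose $E^\ell\le\Gamma$ at the $T$ times $k-T+1,\dots,k$. Then $|s_k-\bar s_k|\le(1-\alpha)^T$ under tracking, and $s_k=\bar s_k$ under the fixed rule. In both cases,
$$Y_k^\ell\le\max\{\Gamma,X_k^\ell\}+\nu.\tag{15}$$

*Layer 0.* Steering gives $E_k^0\le\Gamma$ for $k_0<k\le k_0+T$. Suppose this bound holds up to some $k\ge k_0+T$. By (15), $X_k^0\le\kappa(\max\{\Gamma,X_k^0\}+\nu)$. This forces $X_k^0\le\Gamma$, so $Y_k^0\le\Gamma+\nu$ and $X_k^0\le\kappa\Gamma+\nu$. Then (14) gives $E_{k+1}^0\le\Gamma$. Hence $Y_k^0\le\Gamma+\nu$ for all $k\ge k_0+T$.

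*Higher layers.* Suppose $Y_k^{\ell-1}\le\Gamma+\nu$ for all $k\ge k_1$. Then $X_k^\ell\le\kappa\Gamma+\nu$ at these times. By (14), for $k\ge k_1+T$,
$$E_k^\ell\le2B(1-\eta)^T+\kappa\Gamma+2\nu\le\Gamma .$$
By (15), $Y_k^\ell\le\Gamma+\nu$ for $k\ge k_1+2T$. Induction on $\ell$ finishes the proof. ∎

To prove Theorem 2, run Retrace without errors until $\|Q_{k_0}\|_u\le B$. This happens from every initialization, by (1) and (13). Then take $\varepsilon_k=\varepsilon_k^\circ$. These errors occur in at most $T$ iterations and only on layer 0, so $\|\varepsilon_k\|\le3B\Lambda^{-L}/\eta$. Lemmas 10 and 11 give $\mathrm{Loss}(\pi_k)\ge c_0$ for all $k\ge k_0+(2L+1)T$. ∎

## Appendix D. A Proof of Proposition 3 (Matching Upper Bound)

We may assume $\epsilon>0$. At most $n:=|\mathbf X|(|\mathbf A|-1)$ of the gaps $V^*(x)-Q^*(x,a)$ are positive. So for some $t=(4H^2)^i\epsilon$ with $0\le i\le n$, no gap lies in $(t,4H^2t]$.

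We show by induction that $\|Q_k-Q^*\|\le2H^2t$. This holds for $k=0$. If it holds for $k$, greediness gives $\Delta(\pi_k)\le4H^2t$, and hence $\Delta(\pi_k)\le t$. By (7),
$$\|F_k+\varepsilon_k-Q^*\|\le2\gamma H^2t+Ht+t\le2H^2t,$$
and (1) completes the induction. By (6), $\mathrm{Loss}(\pi_k)\le Ht$. ∎

## Appendix E. A Proof of Theorem 4 (Exponential Batch Size)

We show that sampling noise imitates the steering error often enough. Below, $C$ denotes constants that do not depend on $m$ or $H$. We take $H$ large enough that $\gamma\ge\sqrt{\gamma_0}$. In Steps 1–3 we assume $m\ge m_0$ for a large constant $m_0$.

Use the tower, with independent $\mathcal N(0,1)$ noise added to every reward. Trajectory lengths are dominated by a geometric variable with mean $1/(1-\sqrt{\gamma_0})$. Let $v_0$ be this mean plus one. Let $L$ be the largest integer such that $\psi:=\Lambda^{-L}\sqrt m$ satisfies
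$$\psi^2\ge24v_0\nu^{-2}\log\log m.$$
Then $L=\Theta(\log m)$ and $\psi^2=\Theta(\log\log m)$.

Split $\varepsilon_k=\varepsilon_k'+\varepsilon_k''$, where $\varepsilon_k'$ is the error obtained by putting mean rewards in (3). For a trajectory that starts on layer $\ell$, each term of (3) with mean rewards is at most $u_\ell(1+\|Q_k\|_u)$ in absolute value. Conditionally on the past, we therefore have two facts.

- Each scaled entry of $\varepsilon_k'$ has mean zero and variance at most $C(1+\|Q_k\|_u)^2/m$.
- Given also the sampled states and actions, the scaled entries of $\varepsilon_k''$ are independent centered Gaussians. On layer $\ell$ an entry has variance $v\Lambda^{-2\ell}/\psi^2$, where $v$ lies between $1$ and the average length of its $m$ trajectories.

**Step 1: Forgetting the initialization.** Summing over entries, and taking $m_0$ large,
$$\mathbb E\big[\|\varepsilon_k\|_u\,\big|\,\text{past}\big]\le\frac{CL(1+\|Q_k\|_u)}{\sqrt m}+\frac C\psi\le\frac{1-\kappa}2\|Q_k\|_u+1 .$$
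Together with (1) and (13), this gives
$$\mathbb E\|Q_k\|_u\le\big(1-\eta(1-\kappa)/2\big)^k\Lambda^LH+4/(1-\kappa)^2.$$
By Markov's inequality, $\Pr[\|Q_{k_0}\|_u\le B]\ge1/2$ for every $k_0\ge C\log(mH)$.

**Step 2: Imitating the steering error.** Fix such a $k_0$. Condition on a past in which $\|Q_{k_0}\|_u\le B$ and iterations $k_0,\dots,k-1$ were good. Then $\varepsilon_k^\circ$ is determined, and the bounds of Lemma 11 apply.

By Chebyshev's inequality, with probability at least $1-CL/m$ we have $\|\varepsilon_k'\|_u\le\nu/2$ and all $v\le v_0$. Condition on sampled states and actions for which this holds. Each scaled entry of $\varepsilon_k''$ then exceeds $\nu/2$ in absolute value with probability at most
$$2\exp\big(-\nu^2\psi^2/(8v_0)\big)\le2(\log m)^{-3}.$$
Let $W:=3B/\eta+\nu$. On layer 0, the density of each scaled entry on $[-W,W]$ is at least
$$\frac{\psi}{\sqrt{2\pi v_0}}\exp(-\psi^2W^2/2)\ge(\log m)^{-C}.$$
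So it falls within $\nu/2$ of the scaled steering error with probability at least $\nu(\log m)^{-C}$.

There are $O(\log m)$ entries in total and $O(1)$ on layer 0. Hence each of the $T$ steering iterations is good with conditional probability at least $(\log m)^{-C}$. Each later iteration is good with conditional probability at least $1-C(\log m)^{-2}$.

Multiply these bounds over $(2L+1)T=O(\log m)$ iterations, and apply Lemmas 10 and 11 with $k_0=K-(2L+1)T$. For some constants $C_1,C_2$, we obtain
$$\Pr[\mathrm{Loss}(\pi_K)\ge c_0]\ge(\log m)^{-C_1}\qquad\text{for every }K\ge C_2\log(mH).$$

**Step 3: Independent copies.** Take $\lceil(\log m)^{C_1}\rceil$ disjoint towers. They evolve independently. So for every $K\ge C_2\log(mH)$, the loss is at least $c_0$ with probability at least $1-1/e$.

**Step 4: Early iterations.** Add a disjoint noise-free chain $y_1,\dots,y_n$ with $n:=\lfloor H/2\rfloor$. Action 1 terminates with reward 0. Action 2 moves from $y_i$ to $y_{i-1}$ with reward 0, and at $y_1$ it terminates with reward 1.

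All targets for $(y_i,1)$ equal zero, so $Q_k(y_i,1)\le0$. While $g_k(y_{i-1})=1$, every sampled target for $(y_i,2)$ is at most zero. Both entries at $y_i$ start equal, and ties favor action 1. By induction, $g_k(y_i)=1$ for all $k<i$. Hence $\mathrm{Loss}(\pi_k)\ge\gamma^{n-1}\ge1/2$ surely for all $k<n$.

Decrease $c_0\le1/2$ so that $m\le e^{c_0H}$ implies $C_2\log(mH)\le n$ for large $H$. Steps 3 and 4 then cover every $k\ge0$, and the number of states is at most $H^C$.

**Step 5: Small batches.** If $m<m_0$, keep the chain and replace the towers by three states. In each, both actions terminate, with mean rewards $c_0$ and $0$ and unit Gaussian noise. For $k\ge1$, the difference of the two Q-values is Gaussian, with mean at most $c_0$ and standard deviation at least $\eta/\sqrt{m_0}$. Decrease $c_0$ to at most $\eta/(2\sqrt{m_0})$. Each state then has the wrong greedy action with probability at least $1/4$, and $1-(3/4)^3>1/2$. ∎

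## Appendix F. A Proof of Theorem 5 (Sharp Threshold)

**Part (i).** Scherrer (2013), Munos et al. (2016) and Kozuno et al. (2021) propagate a one-sided bound on the Bellman residual. We follow that plan with $D_k$ in place of the residual. Let $n_k$ be the norm of the negative part of $D_k$.

By Lemma 1, $G_k=V_k+s_k\pi_kD_k$ and $D_{k+1}=\gamma\mathcal P(G_{k+1}-G_k)-\varepsilon_k$. Greediness gives $V_{k+1}-V_k\ge\pi_k(D_k+\varepsilon_k)$. Therefore
$$G_{k+1}-G_k\ge(1-s_k)\pi_kD_k+s_{k+1}\pi_{k+1}D_{k+1}-\epsilon .$$
So for some state $x$,
$$n_{k+1}\le\gamma(1-s_k(x))\,n_k+\gamma s_{k+1}(x)\,n_{k+1}+2\epsilon .$$
Put $y:=\gamma s_{k+1}(x)$. The hypothesis gives $\gamma(1-s_k(x))\le\zeta-y$. With $\bar n:=2\epsilon/(1-\zeta)$, rearranging yields
$$n_{k+1}-\bar n\le\frac{\zeta-y}{1-y}\,(n_k-\bar n).$$
The factor lies in $[0,\zeta]$, so $n_k\le\zeta^k\|D_0\|+\bar n$ for $k\le K$.

Let $w_k$ be the norm of the positive part of $Q^*-Q_k$. Since $Q_{k+1}=\mathcal TQ_k+\gamma\mathcal Ps_k\pi_kD_k+\varepsilon_k$, we have $w_{k+1}\le\gamma w_k+n_k+\epsilon$. As $\gamma\le\zeta$,
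$$w_K\le\gamma^Kw_0+K\zeta^{K-1}\|D_0\|+H(\bar n+\epsilon).$$
Finally, $Q^{\pi_K}-Q_K=(\mathcal I-\gamma\mathcal P\pi_K)^{-1}(\mathcal TQ_K-Q_K)$, so (2) implies
$$Q^{\pi_K}-Q_K=D_K+(\mathcal I-\gamma\mathcal P\pi_K)^{-1}\gamma\mathcal P(1-s_K)\pi_KD_K\ge-Hn_K .$$
Thus $V^*-V^{\pi_K}=(V^*-V_K)+\pi_K(Q_K-Q^{\pi_K})\le w_K+Hn_K$. The claim follows from $2\bar n+\epsilon\le5\epsilon/(1-\zeta)$.

**Part (ii).** The increment condition holds because $0\le s_k\le\lambda=\delta$. Take $N=2$, so that $\mathcal L$ exchanges the two entries of a signal. For small $t>0$, consider the gate with $q^1=(1,0)$ and $q^2=(t-1,t)$. Its pattern is $(1,2)$, and its output is
$$G=\big(1-\lambda(1-p),\ t-\lambda p\big).$$
Both inputs have range $1$, while $G$ has range $\theta:=1+\lambda(2p-1)-t$. Since $\gamma(1+\lambda)>1$, we can choose $p<1$ and $t>0$ with $\gamma\theta>1$.

For $N=2$, the set $\langle G\rangle$ consists of all signals with range at most θ. So this single gate is an amplifier with gain θ. Appendix C applies with $\gamma_0=\gamma$ and two states per layer. ∎

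## Appendix G. A Proof of Proposition 6 (Polynomial Batch Size)

Both algorithms use (3) with traces in $[0,1]$. Suppose $\|Q_k\|\le2H$. With mean rewards, (3) equals a reward plus γ times a convex combination of a value of $V_k$ and the next return. Its absolute value is therefore at most $1+2\gamma H=2H-1$. Given the states and actions, the reward noise contributes a centered Gaussian of variance at most $H$.

By Hoeffding's inequality and the Gaussian tail bound, each entry of $\varepsilon_k$ exceeds $\epsilon\le1$ in absolute value with probability at most $4\exp(-m\epsilon^2/(32H^2))$. If no entry does, then $\|Q_{k+1}\|\le2H$. By a union bound,
$$m\ge32H^2\epsilon^{-2}\log(4|\mathbf X||\mathbf A|K/\beta)$$
ensures $\|\varepsilon_k\|\le\epsilon$ for all $k<K$ with probability at least $1-\beta$.

For PQL, take $\epsilon=\alpha\iota/(4H^2)$ in (4). For rate-limited Retrace, $1-\zeta\ge1/(2H)$, and we take $\epsilon=\iota/(20H^2)$ in Theorem 5. In both cases the error term is at most $\iota/2$. The remaining terms are at most $\iota/2$ after $K=O(H\log(H/\iota))$ iterations. ∎
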